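# Polynomial-time recovery of optimal value functions with bounded norm in a smooth reproducing kernel Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite-horizon optimal control of nonlinear control-affine systems with quadratic control cost. We assume that the data are $C^2$, that the state cost and the optimal value function $v^*$ obey quadratic bounds on a ball, and that $v^*$ lies in the reproducing kernel Hilbert space (RKHS) of a $C^6$ kernel. Initial states may follow any distribution that can be sampled on a concentric ball, smaller by an explicit factor. We construct a randomized kernel policy iteration which, with probability $1-\delta$, approximates $v^*$ and the optimal feedback to accuracy $\varepsilon$ on all but a $\delta$-fraction of these states. Given the Riccati solution of the linearized problem, its cost in the real-number model is polynomial in the dimensions, $1/\varepsilon$, $1/\delta$, the RKHS norm of $v^*$ and the constants in the assumptions. No convexity, no policy stabilizing the region and no coverage of the optimal trajectories are assumed. A deterministic variant, which uses a global search, attains the uniform error $O(n^{-1/2}\log n)$ with $n$ centers and no explicit dependence on the dimension. Uniform accuracy at polynomial cost is impossible in general.

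***Key words —*** Value function approximation, reproducing kernel Hilbert spaces, Hamilton–Jacobi–Bellman equation, policy iteration, curse of dimensionality

***MSC —*** 49L20, 46E22, 49M05, 49N35, 65Y20

## 1 Introduction

Most methods for high-dimensional feedback synthesis presume that the value function has a compact representation. We ask whether such a representation, when it exists, can also be found efficiently from the problem data. Consider

$$
v^*(x):=\inf_{\mathbf u\in L^\infty([0,\infty);\mathbb R^M)}J_\infty(x,\mathbf u),\qquad
J_\infty(x,\mathbf u):=\int_0^\infty\big[h(\mathbf x(t))+\|\mathbf u(t)\|_R^2\big]\,dt,
$$

subject to

$$
\dot{\mathbf x}=f(\mathbf x)+g(\mathbf x)\mathbf u,\qquad \mathbf x(0)=x\in\mathbb R^N .
$$

Here $\|u\|_R^2=\langle u,Ru\rangle$, trajectories that blow up have infinite cost, and $v^*$ is the optimal value function (OVF). We write $|\cdot|$ for the Euclidean norm and the induced norms of multilinear maps. The closed ball of radius $s$ about the origin is $B_s$.

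**Assumption 1.** The maps $f,g,h$ are $C^2$ on $\mathbb R^N$, with $f(0)=0$, $h(0)=0$ and $h\ge0$. The matrix $R$ is symmetric positive definite. There are known constants $\rho,\alpha,\beta,\gamma>0$ such that

$$
h(x)\ge\gamma|x|^2,\qquad \alpha|x|^2\le v^*(x)\le\beta|x|^2\qquad\text{for }x\in B_\rho .
$$

**Assumption 2.** The set $\Omega\supset B_\rho$ is open, $k\in C^6(\Omega\times\Omega)$ is a positive definite kernel, and $v^*$ belongs to its RKHS $\mathcal H_k(\Omega)$.

We approximate $v^*$ on

$$
\Omega_0:=B_{\rho_0},\qquad \rho_0:=\tfrac{\rho}{2}\sqrt{\alpha/\beta}.
$$

The radius $\rho$ need not be small. Passing to $\Omega_0$ keeps the relevant trajectories inside $B_\rho$.

For a differentiable function $v$, define

$$
\mathrm{GHJB}(v,u,x):=\langle f(x)+g(x)u,\nabla v(x)\rangle+h(x)+\|u\|_R^2 .
$$

The feedback, closed-loop field and residual of $v$ are

$$
u_v:=-\tfrac12R^{-1}g^\top\nabla v,\qquad b_v:=f+gu_v,\qquad F_v(x):=\mathrm{GHJB}(v,u_v(x),x).
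$$

Completing the square gives

$$
\mathrm{GHJB}(v,u,x)=F_v(x)+\|u-u_v(x)\|_R^2. \tag{1.1}
$$

Being continuously differentiable, $v^*$ satisfies the Hamilton–Jacobi–Bellman (HJB) equation $F_{v^*}=0$ in $\Omega$, and $u^*:=u_{v^*}$ is the optimal feedback [4, Chapter 3]. Policy iteration (PI) replaces $v$ by a solution $v^+$ of the linear equation $\mathrm{GHJB}(v^+,u_v(x),x)=0$.

We briefly review the approaches closest to ours.

**Kernel collocation.** Our starting point is the work of Ehring, Azmi and Haasdonk [12]. Extending [9], they minimize the RKHS norm subject to the HJB equation and to verification inequalities at finitely many centers. If $v^*\in\mathcal H_k(\Omega)$, global minimizers of this nonconvex program converge as the centers become dense. The convergence is global for analytic kernels and holds near the origin under quadratic bounds. They identify the Gauss–Newton method for the program with a kernel PI and leave its convergence open. Residual-greedy centers for nonlinear equations are analyzed in [3], again for global minimizers and without rates. The estimates in [5] are in terms of the fill distance. Dimension-independent greedy rates are known for linear problems such as interpolation [29].

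**Policy iteration.** Exact PI for deterministic problems needs an admissible initial policy and can lose a derivative in each step [13]. Quantitative results are available in the presence of numerical or physical viscosity [14, 25].

**Convex formulations.** The subsolution inequality leads to convex kernel programs [6, 15], whose constraint is indexed by all states. The stochastic gradient method of [7] samples this constraint and assumes that the optimal occupation measure has a bounded density.

**Trajectory-based methods.** Regression on open-loop solutions [2] relies on a solver for nonconvex trajectory problems. Hopf-type formulas [10] avoid grids for special Hamiltonians.

**Planning under realizability.** In Markov decision processes, a linear representation of the OVF does not by itself make planning tractable. Exponentially many queries may be needed [27]. Even with deterministic transitions and random rewards, no polynomial-time algorithm exists unless NP = RP [18]. The recursive method of [22] works with a realizable OVF under additional coverability and action-gap conditions.

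Our main result, Theorem 4.2, shows that Assumptions 1 and 2 suffice for a polynomial-time algorithm in the real-number model, with accuracy on most initial states. The dependence on Lipschitz constants and on the time needed to reach the equilibrium is polynomial as well. To our knowledge, no such guarantee was known for nonlinear dynamics under a representation assumption on $v^*$ alone.

The method performs policy evaluation at one center at a time. Such a step reduces the RKHS distance to $v^*$ whenever the squared feedback error at the center is small compared with the residual there. This occurs at a violation of the HJB equation that has no substantially larger violation downstream. We locate such points by simulation and bisection.

Several ingredients are classical:

- The update is a Kaczmarz projection [17], and the updates are counted as in the perceptron theorem [24].
- The condition on the center is a pointwise tangential cone condition [16]. The quadratic effect of feedback errors is also exploited in [11].
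- Treating downstream states first is the principle behind [22, 23, 26].
- Fixing the quadratic part of $v^*$ by a Riccati equation goes back to [1].

Section 2 introduces the single-center step. Section 3 states quantitative verification conditions, whose proofs are in Appendix A. Section 4 contains the algorithms, their analysis and the lower bound. Section 5 discusses limitations and open questions.

## 2 Background on kernel methods

### 2.1 The class of iterates

Denote the inner product and norm of $\mathcal H_k(\Omega)$ by $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$. Since $k\in C^6$, every $w\in\mathcal H_k(\Omega)$ is $C^3$, and

$$
\partial^\nu w(x)=\langle w,\partial_1^\nu k(x,\cdot)\rangle_k\qquad\text{for }|\nu|\le3;
$$

see [28, Theorem 10.45]. Hence there is a constant $\kappa$ such that $|D^jw(x)|\le\kappa\|w\|_k$ for $x\in B_\rho$ and $0\le j\le3$. For the Gaussian kernel and its product with $\langle x,y\rangle^2$, both used in [12], $\kappa$ depends only on $\rho$ and the shape parameter.

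Throughout, $L\ge2$ is a known upper bound for

$$
\|v^*\|_k,\quad \kappa,\quad \rho,\quad \rho^{-1},\quad \alpha^{-1},\quad \beta,\quad \gamma^{-1},\quad |R^{-1}|,
$$

and for the norms on $B_\rho$ of $f,g,h$ and their first two derivatives. The letter $c$ denotes absolute constants, and $C$ denotes numbers of the form $L^c$. Both may change from line to line.

The quadratic bounds give $v^*(0)=0$ and $\nabla v^*(0)=0$. Put $A:=Df(0)$. Expanding the HJB equation at the origin shows that $P:=\frac12D^2v^*(0)$ is a positive definite solution of

$$
A^\top P+PA-Pg(0)R^{-1}g(0)^\top P+\tfrac12D^2h(0)=0 .
$$

Since $D^2h(0)$ is positive definite, every positive definite solution is stabilizing by Lyapunov's theorem. The stabilizing solution is unique [19]. Thus $P$ is determined by the linearized problem, and we regard it as part of the input.

Let $\mathcal H_0\subset\mathcal H_k(\Omega)$ be the closed subspace of functions whose derivatives of order $0,1,2$ vanish at the origin. Let $\mathsf j$ be the vector of the functions $\partial_1^\nu k(0,\cdot)$, $|\nu|\le2$, with Gram matrix $\mathsf G$. Let $\mathsf t$ collect the known numbers $\partial^\nu v^*(0)$, $|\nu|\le 2$. Using the pseudoinverse $\mathsf G^\dagger$, set

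$$
k_0(x,y):=k(x,y)-\mathsf j(x)^\top\mathsf G^\dagger\,\mathsf j(y),\qquad v_0:=\mathsf j^\top\mathsf G^\dagger\,\mathsf t .
$$

Then $k_0$ is the reproducing kernel of $\mathcal H_0$, and $v_0$ is the orthogonal projection of $v^*$ onto $\mathcal H_0^\perp$. In particular, $v_0$ belongs to

$$
\mathcal V:=\{v\in v^*+\mathcal H_0:\ \|v-v^*\|_k\le L\}.
$$

For $v\in\mathcal V$ we write

$$
e:=v-v^*,\qquad q_v:=\|u_v-u^*\|_R^2,\qquad d_v(x):=\operatorname{dist}\big(v(x),[\alpha|x|^2,\beta|x|^2]\big).
$$

The algorithms can evaluate $F_v$ and $d_v$, but not $e$ or $q_v$.

**Lemma 2.1.** *There is an absolute constant $c_0$ such that $K:=L^{c_0}\ge\max\{400,L,\beta/\gamma,2\beta\rho\}$ and the following statements hold on $B_\rho$ for every $v\in\mathcal V$.*

1. *We have*

$$
\langle b_v,\nabla v\rangle=F_v-h-\|u_v\|_R^2,\qquad
\langle b_v,\nabla e\rangle=F_v-q_v,\qquad
\langle b_{v^*},\nabla e\rangle=F_v+q_v. \tag{2.1}
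$$

2. *The derivatives of $v$ and $e$ of orders $0$ to $3$, and those of $b_v$ and $F_v$ of orders $0$ to $2$, are bounded by $K$.*
3. *$q_v\le K|\nabla e|^2$ and $|\nabla q_v|\le K|\nabla e|$.*
4. *$|\nabla v|,|b_v|\le K|x|$, $\ |\nabla e|\le K|x|^2$, and $|e|,|F_v|\le K|x|^3$.*

*Proof.* The first identity is the definition of $F_v$. For the other two, subtract (1.1) for $v^*$ from (1.1) for $v$, with $u=u_v(x)$ and $u=u^*(x)$, respectively.

It suffices to prove each inequality with some constant $C$ and then take the largest. Statement 2 follows from $\|v\|_k\le2L$ and the product rule. Statement 3 follows from $q_v=\frac14\langle\nabla e,gR^{-1}g^\top\nabla e\rangle$. Statement 4 follows from Taylor's theorem at the origin, using $e\in\mathcal H_0$, and from $F_v=\langle b_v,\nabla e\rangle+q_v$. ∎

### 2.2 Policy iteration with a single center

Fix a tolerance $\eta>0$. The *update of $v$ at $z\in B_\rho$* is

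$$
v^+:=v-\frac{s}{\|w\|_k^2}\,w, \tag{2.2}
$$

where $w$ and $s$ are chosen as follows.

- If $d_v(z)\ge\eta$, then $w:=k_0(z,\cdot)$, and $s$ is $v(z)$ minus the nearest point of $[\alpha|z|^2,\beta|z|^2]$.
- Otherwise, $w:=\langle b_v(z),\nabla_1k_0(z,\cdot)\rangle$ and $s:=F_v(z)$.

The first case restores the quadratic bounds at $z$. In the second case, $v^+$ is the element of $v+\mathcal H_0$ nearest to $v$ that satisfies $\mathrm{GHJB}(v^+,u_v(z),z)=0$. This is policy evaluation at the single center $z$.

**Definition 2.2.** A point $z\in B_\rho$ is a *productive center* for $v$ if $d_v(z)\ge\eta$, or if both $|F_v(z)|\ge\eta$ and $q_v(z)\le\eta/4$.

**Lemma 2.3.** *If $v\in\mathcal V$ and $z$ is productive, then (2.2) is well defined, $v^+\in\mathcal V$, and*

$$
\|v^+-v^*\|_k^2\le\|v-v^*\|_k^2-\frac{\eta^2}{2K^4}.
$$

*Consequently, starting from $v_0$, at most $n_\eta:=\lfloor 2K^6\eta^{-2}\rfloor$ successive updates at productive centers are possible.*

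*Proof.* In the first case, $\langle e,w\rangle_k=e(z)$. Since $v^*(z)$ lies in the interval, $s\,e(z)\ge s^2$. In the second case, $\langle e,w\rangle_k=s-q_v(z)$ by (2.1), and $q_v(z)\le|s|/4$.

In both cases $|s|\ge\eta$ and $s\langle e,w\rangle_k\ge\frac34s^2$. Hence $w\ne0$ and

$$
\|v^+-v^*\|_k^2=\|e\|_k^2-\frac{2s\langle e,w\rangle_k-s^2}{\|w\|_k^2}\le\|e\|_k^2-\frac{\eta^2}{2\|w\|_k^2}.
$$

The claims follow from $w\in\mathcal H_0$, $\|w\|_k\le\kappa K\le K^2$ and $\|v_0-v^*\|_k\le K$. ∎

It remains to find productive centers without access to $q_v$.

## 3 Verification conditions for the OVF

### 3.1 Verification on sublevel sets

Let $v\in\mathcal V$ satisfy $d_v<\eta$ on $B_\rho$. We have $d_v\le|e|\le K|x|^3$ and

$$
\min\{\eta,K|x|^3\}\le\eta^{1/3}K^{2/3}|x|^2 .
$$

For $\eta\le L^{-c}$ it follows that

$$
\tfrac34\alpha|x|^2\le v(x)\le\tfrac54\beta|x|^2\qquad\text{on }B_\rho. \tag{3.1}
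$$

The same estimate for $F_v$, together with (2.1), gives

$$
|F_v(x)|\le\eta\quad\Longrightarrow\quad\langle b_v(x),\nabla v(x)\rangle\le-\tfrac\gamma2|x|^2. \tag{3.2}
$$

For $0<\ell\le\bar\ell:=\alpha\rho^2/2$, let $S_\ell$ be the connected component of $\{x\in B_\rho:v(x)<\ell\}$ containing the origin. By (3.1), $S_\ell$ is open, $S_\ell\subset B_{0.9\rho}$, and $\Omega_0\subset S_{\bar\ell}$. We write $J_\infty(x,u_v)$ for the cost of the closed-loop trajectory from $x$.

**Lemma 3.1.** *Let $\eta\le L^{-c}$, and let $v\in\mathcal V$ satisfy $d_v<\eta$ on $B_\rho$ and $|F_v|\le\eta$ on $S_\ell$. For every $x\in S_\ell$, the trajectory of $b_v$ from $x$ converges to the origin, and*

$$
|v(x)-v^*(x)|\le C\eta\log(1/\eta),\qquad J_\infty(x,u_v)-v^*(x)\le C\eta\log(1/\eta).
$$

*Proof.* See Appendix A.1. ∎

This is a version of [21, Theorem 2] for absolute residuals, and its proof uses the same last-exit argument.

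### 3.2 Verification along perturbed trajectories

Lemma 3.1 requires a residual bound on a whole region. We now replace this by a test along simulated trajectories. Set

$$
\begin{gathered}
H:=\lceil K^4\log(K/\eta)\rceil,\qquad m:=\lceil1/\eta\rceil,\qquad\Delta:=\frac1{mK^3},\qquad a:=\frac{\sqrt\eta}K,\\
\varepsilon:=2(4H)^5\eta,\qquad r:=\frac{64\sqrt N\,\varepsilon}a,\qquad\bar r:=(4H)^4r,\qquad\sigma:=3HK^3\bar r .
\end{gathered} \tag{3.3}
$$

In the remainder of this section we assume that $\eta<1$ and

$$
K\sigma^3\le\eta. \tag{3.4}
$$

This holds whenever $\eta\le N^{-4}L^{-c}$. Indeed, then $\sigma\le C\sqrt{N\eta}\,\log^{10}(1/\eta)$ and $N\le\eta^{-1/4}$, so $\sigma^3\le C\eta^{9/8}\log^{30}(1/\eta)$.

Since $\sigma\ge K^4\sqrt\eta$, condition (3.4) implies $\eta\le K^{-26}$ and

$$
\sqrt\eta\le\bar r\le\sigma\le\eta^{1/3}\le K^{-8}\le\rho/100,\qquad K\sigma^2\le a. \tag{3.5}
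$$

Fix $v\in\mathcal V$. Its *defect* is

$$
\mathcal D(x):=\max\big\{d_v(x),\ |F_v(x)|,\ K^{-4}|\nabla F_v(x)|^2\big\}.
$$

This function is computable and $2K$-Lipschitz on $B_\rho$.

Let $\Phi$ be either the Euler step $x\mapsto x+\Delta b_v(x)$ or the exact flow of $b_v$ over time $\Delta$. In both cases $\Phi$ is defined on $B_{0.9\rho}$, has Lipschitz constant at most $\exp(K\Delta)$ there, and satisfies

$$
|\Phi(x)-x|\le K\Delta,\qquad|\Phi(x)-x-\Delta b_v(x)|\le\tfrac12K^2\Delta^2. \tag{3.6}
$$

**Definition 3.2 (Rollouts).** Let $p=(p_0,\dots,p_H)\in\mathcal P:=\Omega_0\times B_{\bar r}^H$. The *rollout* of $p$ is the following sequence of nodes, grouped into blocks. Block $0$ is the single node $x_0:=p_0$. For $1\le i\le H$, block $i$ consists of

$$
y_i:=x_{i-1}+p_i,\quad\Phi(y_i),\quad\dots,\quad\Phi^m(y_i)=:x_i .
$$

The computation stops at the first node with $\mathcal D>2\eta$. If there is no such node, $p$ is *admissible*.

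For $-1\le i\le H$, we call $p$ *$i$-clean* if it is admissible and $\mathcal D\le\eta$ at all nodes of the blocks after block $i$. *Clean* means $(-1)$-clean.

The set $\mathcal P$ is convex. The vector $p=0$ is clean, because all its nodes are at the origin.

**Lemma 3.3.** *Let $v\in\mathcal V$ and assume (3.4).*

1. *All computed nodes lie in $B_{0.7\rho}$, so rollouts are well defined.*
2. *If $p$ is admissible, then $|x_H|\le\sigma$ and $v(x_H)\le\sigma^2/K^2$. In particular, $|e(x_H)|\le\eta$ and $|\nabla e(x_H)|\le a$.*
3. *Suppose that $\mathcal D\le2\eta$ throughout block $i\ge1$ and that $|\nabla e(x_i)|\le a$. Then $|\nabla e|\le5a$ throughout this block, and $|e(x_i)-e(y_i)|\le\eta$.*
4. *If $\max_i|p_i-p_i'|\le2^{-H-3}\eta/K$, then the defects at corresponding computed nodes of $p$ and $p'$ differ by at most $\eta$.*

*Proof.* See Appendix A.2. ∎

A *random perturbation* is generated as follows. Draw $\omega$ uniformly from the unit sphere and, independently, $\Theta\ge1$ with

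$$
\mathbb P(\Theta>s)=s^{-1/4}\qquad(s\ge1).
$$

Put $\xi:=r\Theta\omega$. Return $\xi$ if $|\xi|\le\bar r$, and return $0$ otherwise.

**Lemma 3.4.** *Let $v\in\mathcal V$, assume (3.4), and let $0\le i\le H$. Fix $p_0,\dots,p_i$ such that $\mathcal D\le2\eta$ in blocks $0,\dots,i$. Let $p_{i+1},\dots,p_H$ be independent random perturbations. If*

$$
|e(x_i)|>\varepsilon\qquad\text{or}\qquad|\nabla e(x_i)|>a,
$$

*then $p$ is admissible with probability at most $1/2$.*

*Proof.* See Appendix A.3. ∎

The idea is as follows. Where the residual is small, (2.1) allows $e$ to change appreciably along the flow only if $\nabla e$ is large. In that case the next perturbation is likely to make $|e|$ large again. The heavy tail of $\Theta$ prevents the perturbations themselves from driving $|e|$ to zero geometrically. The error would therefore persist until the end of the rollout, contrary to Lemma 3.3(2).

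## 4 Recovery of the optimal value function

### 4.1 Uniform recovery by ordered centers

The first algorithm enlarges the sublevel set of the current iterate until it meets a violation, and updates there. Like residual-greedy methods, it involves a global search.

> **Algorithm 1 (Ordered kernel policy iteration)**
>
> **Input:** tolerance $\eta$. **Initialisation:** $v:=v_0$.
>
> **(1)** While some $z\in B_\rho$ has $d_v(z)\ge\eta$, update $v$ at $z$.
>
> **(2)** Let $\ell$ be the supremum of all $\ell'\in(0,\bar\ell]$ such that $|F_v|<\eta$ on $S_{\ell'}$. If $\ell=\bar\ell$, **output** $v$.
>
> **(3)** Update $v$ at a point $z\in\partial S_\ell$ with $|F_v(z)|=\eta$, and go to (1).

**Theorem 4.1 (Dimension-independent rate).** *There is an absolute constant $c$ with the following property. Let Assumptions 1 and 2 hold and let $0<\eta\le L^{-c}$. Then Algorithm 1 is well defined and stops after at most $L^c\eta^{-2}$ updates. The feedback of its output $v$ steers every $x\in\Omega_0$ asymptotically to the origin, and*

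$$
|v(x)-v^*(x)|\le L^c\eta\log(1/\eta),\qquad J_\infty(x,u_v)-v^*(x)\le L^c\eta\log(1/\eta)\qquad\text{for all }x\in\Omega_0 .
$$

Thus a budget of $n\ge C$ centers yields the uniform error $Cn^{-1/2}\log n$.

*Proof.* Centers chosen in (1) are productive by definition. By Lemmas 2.3 and 3.1, it suffices to show, for $v\in\mathcal V$, that the center in (3) exists and is productive.

**Step 1 (Existence).** By (3.1) and $|F_v|\le K|x|^3$, we have $\ell>0$. Since $S_\ell$ is path connected, it is the union of the sets $S_{\ell'}$ with $\ell'<\ell$. Hence $|F_v|<\eta$ on $S_\ell$.

Suppose that $\ell<\bar\ell$. On $\partial S_\ell$ we have $v=\ell$ and, by (3.2), $\nabla v\ne0$. By the implicit function theorem, each $z\in\partial S_\ell$ has a neighborhood $U_z$ with

$$
U_z\cap\{v<\ell\}\subset S_\ell,\qquad U_z\cap\{v\le\ell\}\subset\operatorname{cl}(S_\ell). \tag{4.1}
$$

If $|F_v|<\eta$ on all of $\partial S_\ell$, then a sufficiently thin open neighborhood $U$ of $\operatorname{cl}(S_\ell)$ satisfies $|F_v|<\eta$ on $U$ and $v>\ell$ on $\partial U$. It follows that $S_{\ell'}\subset U$ for some $\ell'>\ell$, contradicting the definition of $\ell$. So the required center $z$ exists.

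**Step 2 (An interior ball).** From $\eta=|F_v(z)|\le K|z|^3$ we get $|z|\ge\eta^{1/3}/K$. By (3.2) and $|b_v(z)|\le K|z|$,

$$
|\nabla v(z)|\ge\frac{|z|}{2K^2}\ge Ks,\qquad s:=\frac{\eta^{1/3}}{2K^4}.
$$

Let $\nu:=\nabla v(z)/|\nabla v(z)|$, and let $U'\subset B_\rho$ be the open ball of radius $s$ about $z-s\nu$. For $y\in U'$ we have $|y-z|^2<-2s\langle\nu,y-z\rangle$. Therefore

$$
v(y)\le\ell+|\nabla v(z)|\langle\nu,y-z\rangle+\tfrac K2|y-z|^2<\ell .
$$

The ball $U'$ is connected and meets $U_z$, so $U'\subset S_\ell$ by (4.1).

**Step 3 (Productivity).** Let $Q$ be the second-order Taylor polynomial of $e$ at $z$. By Lemma 3.1 and the remainder bound $K(2s)^3\le\eta$, we have

$$
Y:=\sup_{U'}|Q|\le C\eta\log(1/\eta).
$$

Restricting $Q$ to diameters shows that $|\nabla Q|\le Y/s$ at the center of $U'$ and that $|D^2Q|\le4Y/s^2$. Hence

$$
|\nabla e(z)|=|\nabla Q(z)|\le5Y/s\le C\eta^{2/3}\log(1/\eta).
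$$

Thus $q_v(z)\le C\eta^{4/3}\log^2(1/\eta)\le\eta/4$ for $\eta\le L^{-c}$. ∎

### 4.2 Recovery in polynomial time

We now remove the global search. Let $\mu$ be a probability measure on $\Omega_0$ and let $0<\delta\le1/2$. Besides (3.3), we use

$$
n_b:=\big\lceil H+3+\log_2(K^2/\eta)\big\rceil,\qquad
n_s:=\Big\lceil\frac2\delta\log\frac{(n_\eta+1)(H+2)}\delta\Big\rceil .
$$

The current feedback need not be stabilizing, so a violation cannot simply be followed downstream. The next procedure uses bisection to obtain a rollout whose largest defect lies in $(\eta,2\eta]$. Such a rollout contains a violation and still ends near the origin.

> **Algorithm 2 (Center search)**
>
> **Input:** $v$ and a vector $p'\in\mathcal P$ that is not clean. **Initialisation:** $p:=0$, $i:=-1$.
>
> **(1)** Repeat $n_b$ times: form $(p+p')/2$; if it is $i$-clean, it replaces $p$, and otherwise it replaces $p'$.
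>
> **(2)** Set $p:=p'$. Let $i$ be the last block of its rollout that contains a node with $\mathcal D>\eta$, and let $\hat x$ be such a node in block $i$.
>
> **(3)** Draw $n_s$ vectors that agree with $p$ in the entries $0,\dots,i$ and have independent random perturbations as their remaining entries. If one of them is not $i$-clean, call it $p'$ and go to (1).
>
> **Output:** $z:=\hat x$ if $\max\{d_v(\hat x),|F_v(\hat x)|\}>\eta$. Otherwise,
> $$z:=\hat x\pm\frac{2\sqrt\eta}{K^2}\,\frac{\nabla F_v(\hat x)}{|\nabla F_v(\hat x)|},$$
> with the plus sign exactly when $F_v(\hat x)\ge0$.

> **Algorithm 3 (Randomized kernel policy iteration)**
>
> **Input:** $\eta$, $\delta$ and a sampler for $\mu$. **Initialisation:** $v:=v_0$.
>
> **(1)** Draw $n_s$ independent vectors $p$, with $p_0\sim\mu$ and independent random perturbations $p_1,\dots,p_H$. For each, compute the rollouts of $p$ and of $(p_0,0,\dots,0)$. If all are clean, **output** $v$.
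>
> **(2)** Pass a vector that is not clean to Algorithm 2, update $v$ at the resulting center, and go to (1).

The run is aborted if it would exceed $n_\eta$ updates, if one call of Algorithm 2 would exceed $H+1$ passes, or if an instruction cannot be executed.

We measure cost in the real-number model, with $P$ given. Each of the following has unit cost:

- an arithmetic operation, comparison, square root or logarithm;
- a draw from $\mu$ or from a uniform or normal distribution;
- an evaluation of $f,g,h$, of their first derivatives, or of a partial derivative of $k$ of order at most four.

**Theorem 4.2 (Polynomial-time recovery).** *There is an absolute constant $c$ with the following property. Let Assumptions 1 and 2 hold, let $\mu$ be any probability measure on $\Omega_0$, and let $0<\delta\le1/2$ and $0<\eta\le N^{-4}L^{-c}$. Then Algorithm 3 with Euler steps has cost at most*

$$
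\Big(\frac{NML}{\eta\,\delta}\Big)^{c}.
$$

*With probability at least $1-\delta$, it outputs a function $v$ after at most $L^c\eta^{-2}$ updates, and there is a set $G\subset\Omega_0$ with $\mu(G)\ge1-\delta$ such that*

$$
|v(x)-v^*(x)|\le\varepsilon\le L^c\eta\log^5(1/\eta),\qquad\|u_v(x)-u^*(x)\|_R^2\le\eta\qquad\text{for }x\in G. \tag{4.2}
$$

*If the exact closed-loop flow is available at unit cost and is used for $\Phi$, the same statements hold. In addition, $u_v$ then steers every $x\in G$ asymptotically to the origin, with*

$$
J_\infty(x,u_v)\le v^*(x)+2\varepsilon. \tag{4.3}
$$

For a point mass $\mu$, the theorem computes the optimal cost and the optimal feedback at any prescribed state in $\Omega_0$. For families of problems in which $L$ and $M$ grow polynomially with $N$, the cost is polynomial in $N$, $1/\delta$ and the inverse accuracy.

*Proof.* Condition (3.4) holds by the choice of $\eta$. In Steps 1–3 we fix $v\in\mathcal V$.

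**Step 1 (The search terminates).** Whenever step (1) of Algorithm 2 begins, $p$ is $i$-clean, $p'$ is not, and the two agree in the entries $0,\dots,i$. Bisection preserves these properties.

The entries of $p$ and $p'$ initially differ by at most $\rho\le K$. After $n_b$ halvings, Lemma 3.3(4) applies. The two rollouts coincide up to block $i$, and afterwards the defects of $p'$ are at most $\eta+\eta$. So $p'$ is admissible.

Since $p'$ is not $i$-clean, it has a node with $\mathcal D>\eta$ in a later block. Step (2) therefore strictly increases $i$, and the new $p$ is $i$-clean for the new $i$. There are at most $H+1$ passes.

**Step 2 (The center is productive).** Say that the test in step (3) of Algorithm 2 *errs* if all its samples are $i$-clean although $|\nabla e(x_i)|>a$. By Lemma 3.4, this has probability at most $2^{-n_s}$, conditionally on the past.

Suppose that the last test does not err. Then $|\nabla e(x_i)|\le a$, and hence $|\nabla e(\hat x)|\le5a$. This follows from Lemma 3.3(3) if $i\ge1$, and from $\hat x=x_0$ if $i=0$. Since $|z-\hat x|\le2\sqrt\eta/K^2$, we have $z\in B_\rho$ and

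$$
|\nabla e(z)|\le7a,\qquad q_v(z)\le49Ka^2=\frac{49\eta}K\le\frac\eta4 .
$$

If $z=\hat x$, the center is therefore productive. Otherwise $\mathcal D(\hat x)>\eta$ forces $|\nabla F_v(\hat x)|>K^2\sqrt\eta$. Taylor's theorem and the choice of sign give

$$
|F_v(z)|\ge2\eta-\frac K2\Big(\frac{2\sqrt\eta}{K^2}\Big)^2\ge\eta,
$$

so $z$ is productive in this case too.

**Step 3 (The stopping test).** Let $G$ be the set of $x\in\Omega_0$ for which $|e(x)|\le\varepsilon$, $|\nabla e(x)|\le a$, and $(x,0,\dots,0)$ is clean. Say that the test in step (1) of Algorithm 3 *errs* if it accepts $v$ although $\mu(G)<1-\delta$.

Consider a sample with $p_0\notin G$. Either its unperturbed rollout is not clean, or Lemma 3.4 applies with $i=0$. In both cases the sample is rejected with probability at least $1/2$. Hence the test errs with conditional probability at most $(1-\delta/2)^{n_s}$.

**Step 4 (Success probability).** Until some test errs, all centers are productive. By Lemma 2.3, the iterates then stay in $\mathcal V$ and there are at most $n_\eta$ updates. Together with Step 1 and Lemma 3.3(1), this shows that the run is not aborted unless a test has erred.

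There are at most $(n_\eta+1)(H+2)$ tests. The probability that one of them is the first to err is at most

$$
(n_\eta+1)(H+2)\exp(-\delta n_s/2)\le\delta .
$$

Outside this event, the output satisfies $\mu(G)\ge1-\delta$. On $G$ we have $|e|\le\varepsilon$ and $q_v\le Ka^2\le\eta$, which is (4.2).

**Step 5 (Cost).** The construction of $k_0$ and $v_0$ is linear algebra with matrices of order $O(N^2)$. Each of the at most $n_\eta+1$ rounds computes at most

$$
2n_s+(H+1)(n_b+n_s+1)
$$

rollouts, each with at most $1+H(m+1)$ nodes. At a node we evaluate the data, their first derivatives, and $v,\nabla v,D^2v$. The function $v$ is the sum of $v_0$ and at most $n_\eta$ explicit kernel terms. All these counts are polynomial in $N,M,L,1/\eta$ and $1/\delta$.

**Step 6 (Closed-loop cost).** Let $\Phi$ be the exact flow, let $x\in G$, and put $T:=H/K^3$. On $[0,T]$, the trajectory $\mathbf x$ of $b_v$ stays within $K\Delta$ of the nodes of a clean rollout. Hence $|F_v|\le\eta+K^2\Delta\le2\eta$ along it.

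On $B_\sigma$, Lemma 2.1(4) and (3.5) give $|F_v|\le h/2$ and $v(y)\ge\alpha|y|^2/2$. Thus $\frac{d}{dt}v(\mathbf x)\le-h(\mathbf x)/2$ while $\mathbf x\in B_\sigma$. By Lemma 3.3(2), $\mathbf x(T)\in B_\sigma$ and

$$
v(\mathbf x(T))\le\sigma^2/K^2<\alpha\sigma^2/2 .
$$

So the trajectory remains in $B_\sigma$ and converges to the origin. Moreover,

$$
\int_T^\infty|F_v(\mathbf x)|\,dt\le K^2\sigma\int_T^\infty h(\mathbf x)\,dt\le2K^2\sigma\,v(\mathbf x(T))\le2\sigma^3\le\eta .
$$

Integrating the first identity in (2.1) yields

$$
J_\infty(x,u_v)=v(x)+\int_0^\infty F_v(\mathbf x)\,dt\le v^*(x)+\varepsilon+2\eta T+\eta\le v^*(x)+2\varepsilon .
$$

This proves (4.3). ∎

### 4.3 A lower bound for uniform accuracy

The exceptional set in Theorem 4.2 cannot be removed under our assumptions.

**Proposition 4.3.** *There are absolute constants $L_0,\varepsilon_0>0$ with the following property. For every $N$ there are a kernel and a family of problems satisfying Assumptions 1 and 2 with $L=L_0$. Any randomized algorithm that approximates $v^*$ uniformly on $\Omega_0$ with error less than $\varepsilon_0/2$, with probability at least $1/2$ for each of these problems, needs at least $2^{N-1}-2$ point evaluations of $h$ or its derivatives in the worst case.*

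*Proof.* By volume comparison, a maximal $\frac12$-separated subset of $B_1$ has at least $2^N$ points. At most one of them has norm less than $1/4$. Denote the others by $z_j$.

Fix $\chi\in C^\infty(\mathbb R;[0,1])$ with $\chi(0)=1$ and $\chi=0$ on $[1/2,\infty)$. The functions $\phi_j(x):=\chi(16|x-z_j|^2)$ have disjoint supports, at a distance from the origin that is bounded below by an absolute constant. Take $\rho=4$, $M=1$, $R=1$, $f(x)=-x$, $g=0$, and

$$
v_j:=|x|^2+\varepsilon_0\phi_j,\qquad h_j:=\langle x,\nabla v_j\rangle,\qquad k(x,y):=|x|^2|y|^2+\sum_j\phi_j(x)\phi_j(y).
$$

The OVF for the state cost $h_j$ is $v_j$. For a small absolute $\varepsilon_0$, Assumption 1 holds with $\alpha=\gamma=1$ and $\beta=2$, so that $B_1\subset\Omega_0$. We have $\|v_j\|_k\le2$, and $\kappa$ is absolute because the supports are disjoint. All these problems have $P=I$.

Fix the random choices of an algorithm that makes at most $n$ evaluations, and answer its queries with $h=2|x|^2$. The queries meet at most $n$ supports. For every other $j$, the run on $h_j$ is identical, and the common output is accurate for at most one such $j$. The success probability averaged over $j$ is therefore at most $(n+1)/(2^N-1)$. ∎

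## 5 Conclusion and Outlook

For $C^2$ control-affine problems with quadratic bounds, a bound on the norm of $v^*$ in a smooth RKHS suffices to compute $v^*$ and the optimal feedback on most of $\Omega_0$ at polynomial cost. The analysis never uses the value functions of intermediate policies. It is therefore unaffected by their possible lack of regularity and by unstable intermediate feedbacks.

The result has clear limits. The exponents are large and were not optimized, so Theorem 4.2 is a complexity statement, and we report no numerical experiments. Rounding errors are not analyzed. Whether $\|v^*\|_k$ grows only polynomially with the dimension depends on the problem and the kernel. The smoothness requirement includes the Gaussian kernels of [12] but excludes the linear Matérn kernel. Finally, we update one center at a time, and our theorems do not cover the iteration of [12], which evaluates the policy at all centers simultaneously.

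Natural next questions are whether third derivatives of $v^*$ are needed, whether randomization can be avoided, and whether a similar theorem holds for controlled diffusions.

## Appendix A. Proofs of the statements of Section 3

### A.1 Proof of Lemma 3.1

**Step 1 (The feedback $u_v$).** By (3.2), $S_\ell$ is forward invariant under $b_v$. By (3.1) and (3.2), its trajectories satisfy $|\mathbf x(t)|\le C\exp(-t/C)$. Hence

$$
\int_0^\infty|F_v(\mathbf x)|\,dt\le\int_0^\infty\min\{\eta,C\exp(-t/C)\}\,dt\le C\eta\log(1/\eta). \tag{A.1}
$$

Integrating the first identity in (2.1) gives

$$
v^*(x)\le J_\infty(x,u_v)\le v(x)+C\eta\log(1/\eta).
$$

**Step 2 (Upper bound for $v$).** It remains to show that $v(x)\le v^*(x)+C\eta\log(1/\eta)$. This is trivial if $v^*(x)\ge\ell$.

Otherwise, let $\mathbf y$ be the trajectory of $b_{v^*}$ from $x$. Since $\frac d{dt}v^*(\mathbf y)\le-\gamma|\mathbf y|^2$, it stays in $B_\rho$ and satisfies $|\mathbf y(t)|\le C\exp(-t/C)$.

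Let $t_1\ge0$ be minimal such that $\mathbf y(t)\in S_\ell$ for all $t>t_1$. Either $t_1=0$ or $v(\mathbf y(t_1))=\ell$. In both cases $v(x)\le v(\mathbf y(t_1))$.

By (2.1), $\frac d{dt}e(\mathbf y)\ge F_v(\mathbf y)$. Estimating as in (A.1) on $(t_1,\infty)$ gives $e(\mathbf y(t_1))\le C\eta\log(1/\eta)$. Therefore

$$
v(x)\le v^*(\mathbf y(t_1))+e(\mathbf y(t_1))\le v^*(x)+C\eta\log(1/\eta).
$$

This completes the proof. ∎

### A.2 Proof of Lemma 3.3

For $\varphi\in\{v,e,\nabla e\}$ and $x\in B_{0.9\rho}$, Taylor's theorem and (3.6) give

$$
|\varphi(\Phi(x))-\varphi(x)-\Delta\,D\varphi(x)b_v(x)|\le K^3\Delta^2\le\eta\Delta. \tag{A.2}
$$

**Step 1 (Statements 1 and 2).** Put $V:=v+2\eta$. At a node $x\in B_{0.7\rho}$ with $\mathcal D(x)\le2\eta$, we have

$$
\alpha|x|^2\le V(x)\le\beta|x|^2+4\eta .
$$

In particular, $|x|\le\sqrt{KV(x)}$ and $\gamma|x|^2\ge(V(x)-4\eta)/K$. By (2.1) and (A.2),

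$$
V(\Phi(x))\le V(x)+\Delta(3\eta-\gamma|x|^2)\le(1-\Delta/K)V(x)+4\eta\Delta .
$$

For $|\xi|\le\bar r$, Taylor's theorem gives

$$
V(x+\xi)\le V(x)+K|x|\bar r+\tfrac12K\bar r^2\le\big(\sqrt{V(x)}+K^2\bar r\big)^2 .
$$

We argue by induction along the rollout, starting from $x_0\in\Omega_0$. Suppose that the node $x=\Phi^j(y_i)$ and all earlier nodes lie in $B_{0.7\rho}$ and have defect at most $2\eta$. Since $4\eta m\Delta\le\eta\le\bar r^2$, the two estimates give

$$
\sqrt{V(x)}\le\exp\Big(-\frac{j\Delta}{2K}\Big)\sqrt{V(x_{i-1})}+2K^2\bar r. \tag{A.3}
$$

Hence $\sqrt{V(x)}\le\sqrt{V(x_0)}+2HK^2\bar r$. As $V(x_0)\le\alpha\rho^2/4+4\eta$, we obtain

$$
|x|\le\rho/2+\sqrt K\,(2\sqrt\eta+2HK^2\bar r)\le\rho/2+\sigma\le0.6\rho .
$$

The next node is at distance at most $\max\{\bar r,K\Delta\}\le\rho/100$. This proves statement 1.

If $p$ is admissible, iterate (A.3) with $j=m$ and use $V(x_0)\le2K$. The choice of $H$ gives

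$$
\sqrt{V(x_H)}\le\exp\Big(-\frac H{2K^4}\Big)\sqrt{2K}+2HK^2\bar r\le\sqrt{2\eta}+2HK^2\bar r\le\frac\sigma K .
$$

Thus $v(x_H)\le\sigma^2/K^2$ and $|x_H|\le\sigma$. The bounds on $e(x_H)$ and $\nabla e(x_H)$ follow from Lemma 2.1(4), (3.4) and (3.5).

**Step 2 (Statement 3).** Differentiating the second identity in (2.1) gives

$$
D^2e\,b_v=\nabla F_v-(Db_v)^\top\nabla e-\nabla q_v .
$$

At a node with $\mathcal D\le2\eta$, the right-hand side has norm at most $K^2\sqrt{2\eta}+2K|\nabla e|$. Put $\psi:=|\nabla e|+K\sqrt\eta$. By (A.2),

$$
|\nabla e(\Phi(x))-\nabla e(x)|\le2K\Delta\,\psi(x),\qquad\text{so}\qquad\psi(\Phi(x))\ge(1-2K\Delta)\psi(x).
$$

Since $(1-2K\Delta)^m\ge1-2K^{-2}$, every node $x$ of block $i$ satisfies

$$
\psi(x)\le(1+3K^{-2})\,\psi(x_i)\le(1+3K^{-2})(a+K\sqrt\eta).
$$

Therefore $|\nabla e(x)|\le2a+3\sqrt\eta/K=5a$. By (2.1) and (A.2), each step changes $e$ by at most $\Delta(2\eta+25Ka^2+\eta)\le4\eta\Delta$. Summing over the $m$ steps gives $|e(x_i)-e(y_i)|\le\eta$.

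**Step 3 (Statement 4).** Put $\theta:=\max_i|p_i-p_i'|$. The steps within one block increase distances by a factor of at most $\exp(Km\Delta)\le2$. The largest distance $\theta_i$ between corresponding nodes of block $i$ therefore satisfies $\theta_0\le\theta$ and $\theta_i\le2(\theta_{i-1}+\theta)$. Hence $\theta_i\le2^{H+2}\theta\le\eta/(2K)$. The claim follows because $\mathcal D$ is $2K$-Lipschitz. ∎

### A.3 Proof of Lemma 3.4

We need a negative moment bound for quadratic polynomials. It is related to polynomial anti-concentration [8], but the factor in front of $|Q(0)|$ must be essentially one, because the bound is applied $H$ times. The law of $\Theta$ is suggested by the superharmonicity of Riesz kernels for stable laws [20].

**Lemma A.1.** *Let $\xi=r\Theta\omega$ be as in Section 3.2. Every real polynomial $Q$ of degree at most two on $\mathbb R^N$ satisfies*

$$
\mathbb E\,|Q(\xi)|^{-1/4}\le\max\Big\{|Q(0)|,\ \frac{r|\nabla Q(0)|}{64\sqrt N}\Big\}^{-1/4}.
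$$

*Proof.* **Step 1 (Linear factors).** We claim that

$$
\mathbb E\,|\Theta-\zeta|^{-1/2}\le\max\{|\zeta|,\tfrac12\}^{-1/2}\qquad\text{for all }\zeta\in\mathbb C. \tag{A.4}
$$

Since $|\Theta-\zeta|\ge|\Theta-|\zeta||$, we may assume $\zeta\ge0$. The density of $\Theta$ is at most $1/4$, so

$$
\mathbb E\,|\Theta-\zeta|^{-1/2}\le\int_0^\infty\min\{1,\tfrac12t^{-2}\}\,dt=\sqrt2 .
$$

For $\zeta>0$, a change of variables gives

$$
\zeta^{1/2}\,\mathbb E\,|\Theta-\zeta|^{-1/2}-1=\tfrac14\zeta^{-1/4}\int_{1/\zeta}^\infty\Psi(t)\,dt,\qquad\Psi(t):=\big(|1-t|^{-1/2}-1\big)t^{-5/4}.
$$

The function $\Psi$ is positive on $(0,2)$ and negative on $(2,\infty)$. Substituting $t\mapsto1/t$ on $(1,\infty)$, we find

$$
\int_0^\infty\Psi\,dt=\int_0^1\Big[\frac{t^{-5/4}+t^{-1/4}}{\sqrt{1-t}}-t^{-5/4}\Big]dt-4=\Big[4t^{-1/4}\big(1-\sqrt{1-t}\big)\Big]_0^1-4=0 .
$$

Every tail integral of $\Psi$ is therefore nonpositive, and (A.4) follows.

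**Step 2 (One variable).** Consider $a_0+a_1t+a_2t^2=a_2(t-\zeta_1)(t-\zeta_2)$ with $a_2\ne0$, and put $s_j:=\max\{|\zeta_j|,\frac12\}$. Then

$$
|a_0|\le|a_2|s_1s_2,\qquad|a_1|\le|a_2|(s_1+s_2)\le4|a_2|s_1s_2 .
$$

By the Cauchy–Schwarz inequality and (A.4),

$$
\mathbb E\,|a_0+a_1\Theta+a_2\Theta^2|^{-1/4}\le(|a_2|s_1s_2)^{-1/4}\le\max\{|a_0|,|a_1|/4\}^{-1/4}.
$$

Fatou's lemma extends the resulting bound to $a_2=0$.

**Step 3 (Random direction).** Condition on $\omega$ and apply Step 2 with $a_0=Q(0)$ and $a_1=r\langle\nabla Q(0),\omega\rangle$. This gives the bound $|Q(0)|^{-1/4}$. By rotation invariance, it also gives the bound

$$
\big(r|\nabla Q(0)|/4\big)^{-1/4}\,\mathbb E|\omega_1|^{-1/4}.
$$

For a standard normal vector $X\in\mathbb R^N$, polar decomposition and Jensen's inequality yield

$$
2\ge\mathbb E|X_1|^{-1/4}=\mathbb E|X|^{-1/4}\,\mathbb E|\omega_1|^{-1/4}\ge N^{-1/8}\,\mathbb E|\omega_1|^{-1/4}.
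$$

Inserting $\mathbb E|\omega_1|^{-1/4}\le2N^{1/8}$ proves the lemma. ∎

*Proof of Lemma 3.4.* For $i=H$, the hypotheses contradict Lemma 3.3(2). So let $i<H$.

**Step 1 (Setup).** For $l>i$, let $\xi_l$ be the untruncated vector from which $p_l$ is obtained. Let $Q_l$ be the second-order Taylor polynomial of $\xi\mapsto e(x_l+\xi)$ at $\xi=0$. Whenever the nodes involved are defined, set

$$
Z_l:=Q_{l-1}(\xi_l),\qquad Y_l:=\max\Big\{|e(x_l)|,\ \frac\varepsilon a|\nabla e(x_l)|\Big\}.
$$

By Lemma A.1 and the definition of $r$,

$$
\mathbb E\big[\,|Z_l|^{-1/4}\ \big|\ \xi_{i+1},\dots,\xi_{l-1}\big]\le Y_{l-1}^{-1/4}. \tag{A.5}
$$

Let $A_l$ be the event that the following three conditions hold for every $j$ with $i<j\le l$:

$$
|\xi_j|\le\bar r,\qquad|Z_j|\ge4H\eta,\qquad\mathcal D\le2\eta\ \text{ throughout block }j.
$$

Thus $A_i$ is the sure event, and $A_l$ is determined by $\xi_{i+1},\dots,\xi_l$. By hypothesis, $Y_i\ge\varepsilon$.

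**Step 2 (One block).** Let $l>i$ and suppose that $A_l$ occurs. By (3.4), $|e(y_l)-Z_l|\le K\bar r^3\le\eta$.

If $|\nabla e(x_l)|>a$, then $Y_l\ge\varepsilon$. Otherwise Lemma 3.3(3) gives

$$
|e(x_l)|\ge|Z_l|-2\eta\ge\Big(1-\frac1{2H}\Big)|Z_l|. \tag{A.6}
$$

Put $\lambda:=(1-\frac1{2H})^{-1/4}$. In either case,

$$
Y_l^{-1/4}\le\varepsilon^{-1/4}+\lambda|Z_l|^{-1/4}\qquad\text{on }A_l. \tag{A.7}
$$

The event $A_H$ is empty. Indeed, on $A_H$ the vector $p$ is admissible, so $|\nabla e(x_H)|\le a$ and $|e(x_H)|\le\eta$ by Lemma 3.3(2). But (A.6) would give $|e(x_H)|\ge2\eta$.

**Step 3 (Summation).** Set $t_i:=0$ and, for $l>i$,

$$
t_l:=\mathbb E\big[\mathbf 1_{A_l}|Z_l|^{-1/4}\big],\qquad\pi_l:=\mathbb P\big(A_{l-1}\cap\{|Z_l|<4H\eta\}\big).
$$

The two events in these definitions are disjoint subsets of $A_{l-1}$. By (A.5), (A.7) and $Y_i\ge\varepsilon$,

$$
t_l+(4H\eta)^{-1/4}\pi_l\le\mathbb E\big[\mathbf 1_{A_{l-1}}|Z_l|^{-1/4}\big]\le\varepsilon^{-1/4}+\lambda t_{l-1}.
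$$

Divide by $\lambda^{l-i}$ and sum over $l$. The terms containing $t_l$ telescope. Bernoulli's inequality gives $\lambda^H\le2^{1/4}$, and therefore

$$
\sum_{l=i+1}^H\pi_l\le H\Big(\frac{8H\eta}\varepsilon\Big)^{1/4}=\frac14 .
$$

The probability that some $|\xi_l|$ exceeds $\bar r$ is at most $H(r/\bar r)^{1/4}=1/4$.

Finally, suppose that $p$ is admissible and that no perturbation is truncated. Since $A_H$ is empty, there is a first $l$ with $|Z_l|<4H\eta$, and $A_{l-1}$ occurs for this $l$. Hence

$$
\mathbb P(p\text{ is admissible})\le\frac14+\sum_{l=i+1}^H\pi_l\le\frac12 .
$$

This proves the lemma. ∎
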